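# GLEIPNIR: Byzantine Machine Learning When Every Link Is Unreliable

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We present GLEIPNIR, a gradient aggregation rule for a parameter server that may not receive a single intact gradient. AggregaThor (Damaskinos et al., 2019) lets a Byzantine-resilient rule absorb the faults of an unreliable transport, but only on a minority of links. We determine which faults can be absorbed when *all* links are unreliable.

The answer is governed by a factorization norm of the set of damaged (worker, coordinate) cells. If the lost cells have norm $\Lambda_0$ and the silently altered cells have norm $\Lambda$, the optimal worst-case error is $\Theta\big((1+\Lambda_0)(1+\Lambda)^2-1\big)$ times the largest directional standard deviation of the correct gradients. GLEIPNIR attains this bound in every dimension, in polynomial time and up to the optimal breakdown point, without knowing how the alterations are laid out.

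We also prove a converse. If any rule, however slow, has dimension-free error against a worker-symmetric fault model together with a constant fraction of Byzantine workers, then that model has bounded norm. In this setting, one efficient rule is dimension-free whenever any rule is.

## 1 INTRODUCTION

Training a large model is now a job for many machines. In the usual arrangement, $n$ workers estimate a gradient in $\mathbb R^d$ and a parameter server combines their estimates with a *gradient aggregation rule* (GAR). Averaging lets one faulty worker ruin the result. A long line of work therefore builds GARs that tolerate $f$ *Byzantine* workers, which may send anything (Blanchard et al., 2017; El Mhamdi et al., 2018; Yin et al., 2018).

Gradients must also cross a network, and reliable delivery is slow under congestion. Damaskinos et al. (2019) observed that a resilient GAR can take over the job of the transport layer. Their system, AggregaThor, sends gradients over UDP and leaves lost, garbled or misplaced packets to the GAR. They report a sixfold speed-up on a lossy network. However, one bad packet makes its sender count as Byzantine, so at most $f$ links may be unreliable.

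The standard rules do not remove this restriction at an acceptable price. A weighted average of whole gradients has unbounded error once every gradient contains one huge positive entry. A rule that treats each coordinate or packet separately survives, but its guarantee degrades with the square root of the number of pieces. This is the dimensional leeway that high-dimensional robust statistics was developed to remove.

We present GLEIPNIR and use it to answer the general question: **which faults can a GAR absorb, and at what price?**

- **The price.** We measure a fault pattern by a factorization norm. The optimal error is $\Theta((1+\Lambda_0)(1+\Lambda)^2-1)$, so detected losses count once and silent alterations count twice (Theorem 2). For Byzantine workers alone, this recovers the optimal $\sqrt{f/n}$.
- **The rule.** GLEIPNIR attains this error by solving logarithmically many semidefinite programs. It needs no description of packets, bursts, racks or routes.
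- **The boundary.** Bounded norm, with less than half of each coordinate discarded, is necessary and sufficient for dimension-free aggregation (Theorem 3).

For example, every link may suffer a constant number of arbitrarily long adversarial bursts in every step, while a constant fraction of the workers is Byzantine. If each coordinate keeps a clear correct majority, SGD retains its linear speed-up (Corollary 2).

We introduce the fault measure in §2, describe GLEIPNIR in §3 and state its guarantees in §4. We discuss earlier work in §5 and conclude in §6. All proofs follow the references.

## 2 BACKGROUND AND PRELIMINARIES

### 2.1 Stochastic Gradient Descent

In one step of SGD on a loss $Q$, the correct gradient estimates are the rows of a matrix $G\in\mathbb R^{n\times d}$. The server receives a damaged copy $X$ and moves the model against the output $F(X)$ of its GAR. A *cell* is a pair $(i,j)$ of a worker and a coordinate.

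For a matrix $Y$, we write $\overline Y\in\mathbb R^d$ for the mean of its rows. For a vector $y$, $Y-y$ subtracts $y$ from every row. The entrywise product is $\circ$, and $1$ also denotes the all-ones matrix. We use the Euclidean norm on vectors and two normalized matrix norms:
$$\|Y\|_s=\|Y\|_{\rm op}/\sqrt n,\qquad \|Y\|_f=\|Y\|_{\rm Frob}/\sqrt n .$$

### 2.2 Byzantine Resilience

The *spread* $\sigma(G)=\|G-\overline G\|_s$ is the largest standard deviation of the rows along a unit direction. A GAR has *leeway* $\kappa$ against a set of faults if it always satisfies
$$\|F(X)-\overline G\|\le\kappa\,\sigma(G).$$
It is *dimension-free* if $\kappa$ is bounded independently of $n$ and $d$. This is the spectral criterion of robust statistics and Byzantine learning (Steinhardt et al., 2018; Allouah et al., 2023). It makes no distributional assumption. For a Byzantine worker, we may take its row of $G$ to be the mean of the honest rows.

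Our lower bounds hold under a weaker requirement. The rule is told that $\sigma(G)\le1$, may be randomized, and need only land within $\kappa$ of $\overline G$ with probability above $1/2$.

### 2.3 Fault Patterns

A *pattern* is a set of cells. For a matrix $W$, define
$$\lambda(W)=\min\Big\{\Big(\tfrac1n\sum_i\|a_i\|^2\Big)^{1/2}:\ W_{ij}=\langle a_i,b_j\rangle,\ \|b_j\|\le1\Big\},$$
where the vectors may have any dimension. This norm is known as $\gamma_F$ in differential privacy (Edmonds et al., 2020).

**Definition 1 (Cover).** A $(p,\Lambda)$-*cover* of a pattern $E$ is a matrix $W\in[0,1]^{n\times d}$ such that $W=1$ on $E$, $\overline W_j\le p$ for every $j$, and $\lambda(W)\le\Lambda$.

A cover discards all damaged cells, and may discard other cells wholly or partly to obtain a simpler shape. In the following examples, each coordinate is damaged on at most $pn$ links.

| Pattern | Cover |
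|---|---|
| $f$ Byzantine workers | $(f/n,\ \sqrt{f/n})$ |
| Coordinates form arbitrary blocks, and $k$ whole blocks per link are damaged on average | $(p,\ \sqrt k)$ |
| Workers form arbitrary racks, and each coordinate is damaged in at most $k$ whole racks | $(p,\ \sqrt k)$ |
| Each link has at most $k$ bursts, of any lengths and positions | $(p+\epsilon,\ \sqrt{1+2k/\epsilon})$ for any $\epsilon>0$ |

Adding $f$ Byzantine workers to any pattern raises $p$ by at most $f/n$ and $\Lambda$ by at most $\sqrt{f/n}$.

## 3 DESIGN OF GLEIPNIR

### 3.1 Threat model and parameter server

The server is correct. The adversary sees $G$ and has unlimited computing power. It chooses a pattern $L$ of *lost* cells, which the server sees are missing, and a pattern $E$ of *altered* cells, which it fills with arbitrary values. The server does not know $E$. Garbled packets, misplaced packets and Byzantine messages are all alterations.

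We assume that $L$ has a $(p_0,\Lambda_0)$-cover and that $E$ has a $(p,\Lambda)$-cover, with $p_0+2p<1$. The user declares $p_0$, $p$ and $\Lambda$, just as $f$ is usually declared. We take $\Lambda\ge n^{-1/2}$, since otherwise no cell can be altered. Set
$$\beta=\frac{1-p_0-2p}{2},\qquad \eta=\frac\beta3,\qquad p'=p+\eta .$$

### 3.2 Architecture and Byzantine resilience

A *mask* is a matrix of weights in $[0,1]$. GLEIPNIR uses a mask $M$ that vanishes on the missing cells, a closed convex set $\mathcal V$ of matrices, and a norm $N$ such that
$$\|\overline{V\circ Y}\|\le N(Y)\qquad\text{for all }V\in\mathcal V\text{ and all }Y. \tag{1}$$
By default,
$$\mathcal V=\{V:\lambda(1-V)\le2\Lambda\},\qquad N(Y)=\|\overline Y\|+2\Lambda\|Y\|_s .$$

The goal is a point $y$ and a mask $V\in\mathcal V$ for which the residual $M\circ V\circ(X-y)$ is small. The true mean and the true mask form such a pair. Any other such pair has $y$ close to the true mean, because two masks that keep enough cells overlap in every column.

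This search is not convex. GLEIPNIR therefore maintains a box $\prod_j[l_j,h_j]$ and lets each column split its mask between the two ends of its interval. Initially, $l=h$ is the coordinate-wise median of the received cells. The following two steps are repeated $\lceil\frac2\beta\ln(8n^{3/2}/\beta)\rceil$ times.

**Fit.** Over $t\in[0,1]^d$ and $V^-,V^+,S\in\mathbb R^{n\times d}$, minimize
$$\frac2\beta N(R)+\|S\|_f,\qquad\text{where } R=M\circ\big(V^-\circ(X-l)+V^+\circ(X-h)\big)-S, \tag{2}$$
subject to $V^-+V^+\in\mathcal V$ and, for all $i,j$,
$$0\le V^-_{ij}\le1-t_j,\qquad \overline{V^-}_j\ge(1-p')(1-t_j),$$
$$0\le V^+_{ij}\le t_j,\qquad \overline{V^+}_j\ge(1-p')\,t_j .$$

**Tighten.** With $s_j=\frac1n\sum_i|S_{ij}|$, replace the interval $[l_j,h_j]$ by
$$\Big[\,l_j+\beta t_j(h_j-l_j)-\frac{s_j}\beta,\quad h_j-\beta(1-t_j)(h_j-l_j)+\frac{s_j}\beta\,\Big]. \tag{3}$$

The output is the center of the last box. The slack $S$ lets a box reopen where it has missed the mean, so errors do not accumulate across rounds.

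### 3.3 Communication layer

By default, the server computes a cover of $L$ with column means at most $p_0$ and minimal $\lambda$. It obtains $M$ from this cover by also discarding the few most complicated rows (Lemma 2). If losses are known to be independent of the data, $M$ is simply the indicator of the received cells.

**Cost analysis.** Both the cover computation and (2) are semidefinite programs of size polynomial in $n$ and $d$. As usual, they can be solved to additive accuracy $\zeta$ in time polynomial in the input size and $\log(1/\zeta)$. This adds $O(\zeta/\beta^2)$ to the error (see Lemma 4). We state the results for exact solutions.

## 4 EVALUATION OF GLEIPNIR

Our evaluation is analytical.

### 4.1 Non-Byzantine Environment

Suppose first that cells are lost but never altered. Damaskinos et al. (2019) propose *selective averaging*, which averages the received cells of each coordinate. A reweighted version is exactly optimal for every pattern.

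**Theorem 1 (Lost packets).** *For every loss pattern $L$ that contains no whole column, the optimal leeway is*
$$\min\{\lambda(W):\ W\in\mathbb R^{n\times d},\ W=1\text{ on }L,\ \overline W=0\}.$$
*It is attained by the linear rule $\overline{(1-W)\circ X}$.*

### 4.2 Byzantine Environment

**Corrupted and dropped packets.** Let
$$K=(1+\Lambda_0)(1+\Lambda)^2-1 .$$

**Theorem 2 (Resilience and optimality of GLEIPNIR).**

**(i)** *In the threat model of §3.1, GLEIPNIR has leeway at most $241\,\beta^{-4}K$, for all $n$ and $d$.*

**(ii)** *For all $p_0,p>0$ and $\Lambda_0,\Lambda\ge0$, there are $n$ and $d$ for which every GAR has leeway at least $K/40$.*

The condition $p_0+2p<1$ cannot be relaxed. Suppose a column can be split into $p_0n$ lost cells and two sets of $pn$ cells. Then the server cannot tell which of the two sets was altered, however far apart their values are.

**Arbitrary fault models.** Covers might seem to be only one sufficient condition among many. The next theorem shows that they are necessary.

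A *fault model* is any collection $\mathcal F$ of patterns, of any sizes $n\times d$, that is closed under renaming the workers. Call $\mathcal F$ *absorbable* if there are constants $\alpha>0$ and $\kappa<\infty$ with the following property. For each size, some GAR has leeway $\kappa$ whenever the altered cells lie within one pattern of $\mathcal F$ and the rows of at most $\alpha n$ Byzantine workers. This GAR may be tailored to $\mathcal F$ and may take unlimited time.

**Theorem 3 (Which faults can be absorbed).** *For every fault model $\mathcal F$, the following are equivalent.*

**(a)** *$\mathcal F$ is absorbable.*

**(b)** *There are $p<1/2$ and $\Lambda<\infty$ such that every pattern in $\mathcal F$ has a $(p,\Lambda)$-cover.*

**(c)** *$\mathcal F$ is absorbed by GLEIPNIR with fixed parameters.*

**Known packet boundaries.** The square in $K$ is the price of not knowing the layout of the faults. Another choice of $\mathcal V$ and $N$ removes it when the layout is known.

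**Corollary 1.** *Suppose the coordinates are divided into known packets. The adversary controls $f$ workers and alters at most $kn$ other packets, so that each coordinate is damaged on at most $pn$ links in total, where $f/n\le p<1/2$. Then GLEIPNIR achieves leeway $O_\beta(\sqrt{f/n+k})$.*

Neither term can be improved in general, by the construction for Theorem 2(ii).

**Slowdown.** Finally, we return to training, with losses that do not depend on the data.

**Corollary 2.** *Let $Q$ be $\ell$-smooth, let $Q(x_0)-\inf Q\le\Delta$, and let $d\ge n$. Suppose that in each step, conditionally on the past:*

- *the workers' gradient errors $Z_i$ are independent, with $\mathbb Ee^{\langle y,Z_i\rangle}\le e^{\tau^2\|y\|^2/2}$ for all $y$;*
- *the network loses any pattern with at most $p_0n$ cells per column, independently of these errors;*
- *the adversary then sees everything, and alters or withholds cells of any pattern that has a $(p,\Lambda)$-cover.*

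*Then SGD with GLEIPNIR and step size $1/\ell$ satisfies*
$$\frac1T\sum_{k<T}\mathbb E\|\nabla Q(x_k)\|^2\le\frac{2\ell\Delta}{T}+O_\beta\big((1+\Lambda)^4\big)\,\frac{\tau^2d}{n}.$$

Averaging over a perfect network gives the same bound with last term $\tau^2d/n$. For bounded $\Lambda$, the slowdown is therefore a constant, even if no gradient ever arrives intact.

## 5 RELATED WORK

Most resilient GARs treat a gradient as either correct or Byzantine. This includes Multi-Krum, whose robustness coefficient was recently studied by Bareilles et al. (2026). For such whole-row faults, polynomial-time estimators without the $\sqrt d$ loss originate with Diakonikolas et al. (2016) and Lai et al. (2016). Leeway $O(\sqrt{f/n})$ is known (Diakonikolas et al., 2017; Steinhardt et al., 2018), for any fixed $f/n<1/2$ (Zhu et al., 2022). We borrow from this literature the use of weights with a spectral certificate. Solving semidefinite programs around an improving guess comes from Cheng et al. (2019). Those guarantees need a majority of intact rows.

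Cell-level faults were studied in statistics by Alqallaf et al. (2009) and in Byzantine learning by Xie et al. (2018), who use coordinate-wise rules. Liu et al. (2021) constrain the number of corrupted cells and show that the error then generally grows with the dimension. Choudhary et al. (2024) attack defenses that process coordinates in separate chunks. Pittas and Pensia (2025) allow all rows to be perturbed, provided the perturbations outside a small set of rows are small on average.

The closest positive results are those of Hu and Reingold (2021) and Ma et al. (2024). They combine a minority of arbitrary rows with missing entries whose locations do not depend on the data. Corollary 2 extends that setting to silent alterations in every row. To our knowledge, no earlier work characterizes the cell-level fault models that admit dimension-free error, or gives an efficient rule for all of them.

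Asking for such a characterization follows the general adversary structures of Hirt and Maurer (2000). Counting errors twice and erasures once is familiar from coding theory. Our lower bounds use the standard two-point argument of Donoho and Liu (1988). Factorization norms and their action on entrywise products are classical (Pisier, 2012), and Lee and Shraibman (2013) applied them to matrix completion from arbitrary observed cells.

## 6 CONCLUDING REMARKS

A GAR can stand in for a reliable transport on every link, with dimension-free error, exactly when the fault patterns have covers of bounded norm that leave a clear majority in each coordinate. One polynomial-time rule then suffices.

Three limitations remain. First, we have not implemented GLEIPNIR, and its programs cost much more than the $O(n^2d)$ of Multi-Krum. Second, the implication from (a) to (b) in Theorem 3 is qualitative: our bound on $\Lambda$ in terms of $\kappa$ is of tower type. Third, like AggregaThor, we let workers send their gradients uncoded. Codes and authentication can repair damage in transit, although not damage that occurs before encoding.

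---

# Supplementary Proofs: Resilience and Optimality of GLEIPNIR

## A Theoretical Context

Let $\gamma(W)$ be defined like $\lambda(W)$, with $\max_i\|a_i\|$ in place of the root mean square. This is the usual $\gamma_2$ norm.

Write $W_j$ for column $j$ of $W$. Then $\lambda(W)\le\Lambda$ if and only if some matrix $A$ satisfies $\operatorname{tr}A\le n\Lambda^2$ and $W_jW_j^\top\preceq A$ for all $j$. In one direction, take the Gram matrix of the $a_i$. In the other, take the rows of $A^{1/2}$ as the $a_i$. The same holds for $\gamma$, with $A_{ii}\le\Lambda^2$ in place of the trace bound. Hence both are norms with semidefinite descriptions.

Neither norm grows when rows or columns are set to zero. The norm $\gamma$ dominates $\lambda$ and every entry. Tensoring factorizations gives $\gamma(W\circ W')\le\gamma(W)\gamma(W')$.

**Lemma 1.** *For all $W$ and $Y$,*
$$\|\overline{W\circ Y}\|\le\lambda(W)\|Y\|_s\qquad\text{and}\qquad\|W\circ Y\|_s\le\gamma(W)\|Y\|_s .$$

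*Proof.* Let $W_{ij}=\sum_ra_{ir}b_{jr}$ with $\|b_j\|\le1$. For $x\in\mathbb R^n$ and $u\in\mathbb R^d$, Cauchy–Schwarz over $r$ gives
$$x^\top(W\circ Y)u=\sum_r\sum_{i,j}(x_ia_{ir})Y_{ij}(u_jb_{jr})\le\|Y\|_{\rm op}\Big(\sum_ix_i^2\|a_i\|^2\Big)^{1/2}\|u\| .$$
Take $x_i=1/n$ for the first bound and an arbitrary unit vector $x$ for the second. □

In particular, the default $\mathcal V$ and $N$ satisfy (1).

**Lemma 2.** *From a $(p,\Lambda)$-cover of $E$ one can compute a mask $U$ that vanishes on $E$ and satisfies, for all $j$ and $Y$,*
$$\overline U_j\ge1-p-\eta,\qquad\lambda(1-U)\le2\Lambda,\qquad\|U\circ Y\|_s\le(2+\Lambda/\sqrt\eta)\,\|Y\|_s .$$

*Proof.* Take an optimal factorization of the cover $W$, and let $H=\{i:\|a_i\|>1+\Lambda/\sqrt\eta\}$. By Markov's inequality, $|H|/n\le\min(\eta,\Lambda^2)$. Let $U$ be zero on the rows in $H$ and equal to $1-W$ elsewhere. The first bound follows.

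Let $W'$ be $W$ with the rows in $H$ set to zero. Then $1-U$ is $W'$ plus the indicator of those rows, so $\lambda(1-U)\le\Lambda+\sqrt{|H|/n}\le2\Lambda$.

Finally, $U\circ Y$ is $Y-W'\circ Y$ with some rows set to zero, and $\gamma(W')\le1+\Lambda/\sqrt\eta$. Lemma 1 gives the third bound. □

**The examples of §2.3.** For Byzantine workers, set their rows of the cover to one and use the triangle inequality as above.

For blocks, let $a_i$ indicate the damaged blocks of worker $i$, and let $b_j$ indicate the block of $j$. For racks, let $a_i$ be $\sqrt k$ times the indicator of the rack of $i$, and let $b_j$ be $1/\sqrt k$ times the indicator of the racks damaged at $j$.

For bursts, scan the gaps between consecutive coordinates. Cut at a gap whenever more than $\epsilon n$ burst boundaries have been met since the last cut, including those in that gap. This gives at most $1+2k/\epsilon$ blocks, each with at most $\epsilon n$ boundaries in its interior. A worker damaged in a block is either damaged throughout it or has a boundary inside it. So each block has at most $(p+\epsilon)n$ damaged workers, and the block example applies.

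## B Lost Packets

For a pattern $E$, let $\kappa(E)$ be the smallest $\kappa$ such that $\|\overline D\|\le\kappa\,\sigma(D)$ for all matrices $D$ supported in $E$. It is finite exactly when $E$ contains no whole column.

**Lemma 3.** *If $\kappa(E)$ is finite, then $\kappa(E)=\min\{\lambda(W):W=1\text{ on }E,\ \overline W=0\}$.*

*Proof.* For such a $W$ and any $D$ supported in $E$,
$$\overline D=\overline{W\circ D}=\overline{W\circ(D-\overline D)} .$$
Lemma 1 gives $\kappa(E)\le\lambda(W)$.

For the converse, write $\kappa=\kappa(E)$. Call a system of vectors $(a_i),(b_j)$ *admissible* if
$$\sum_ia_i=0,\qquad\sum_i\|a_i\|^2\le n\kappa^2,\qquad\langle a_i,b_j\rangle=1\text{ on }E .$$
Let $\mathcal C$ be the set of vectors $(\|b_j\|^2)_j$ of admissible systems. It is convex, because the conditions are linear in the Gram matrix.

Fix a unit vector $u$ with positive entries. For $D$ supported in $E$, the functional $D-\overline D\mapsto\langle\overline D,u\rangle$ is well defined and bounded by $\kappa\|\cdot\|_s$. By Hahn–Banach, there is a matrix $Y$ of nuclear norm at most $\kappa\sqrt n$ such that
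$$\tfrac1n\langle Y,D-\overline D\rangle=\langle\overline D,u\rangle\qquad\text{for all such }D .$$
Replacing $Y$ by $Y-\overline Y$ preserves both properties. Taking $D$ to be a single cell then shows that $Y_{ij}=u_j$ on $E$.

The singular value decomposition gives $Y_{ij}=\langle a_i,c_j\rangle$ with $\sum a_i=0$, $\sum\|a_i\|^2\le n\kappa^2$ and $\sum\|c_j\|^2\le1$. Setting $b_j=c_j/u_j$ yields a point $y\in\mathcal C$ with $\sum_ju_j^2y_j\le1$.

Now suppose $\mathcal C$ missed $\{y:\max_jy_j<1+\epsilon\}$. Separation would give a probability vector $q$ with $\langle q,y\rangle\ge1+\epsilon$ on $\mathcal C$. Choosing $u_j^2\ge q_j/(1+\epsilon/2)$ contradicts the previous paragraph. So for every $\epsilon>0$, some admissible system gives a matrix $W_{ij}=\langle a_i,b_j\rangle$ with $\lambda(W)\le\kappa\sqrt{1+\epsilon}$. A norm attains its minimum on an affine subspace, which completes the proof. □

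**Proof of Theorem 1.** If $D$ is supported in $L$, the server cannot distinguish $G=D$ from $G=-D$. Its leeway is therefore at least $\kappa(L)$. For the minimizer $W$ of Lemma 3, the linear rule reads no lost cell and returns $\overline G-\overline{W\circ(G-\overline G)}$. By Lemma 1, its leeway is at most $\lambda(W)=\kappa(L)$. □

## C GLEIPNIR: Byzantine Resilience and Slowdown

All our upper bounds for GLEIPNIR follow from one lemma.

**Lemma 4.** *Let $\mathcal V$ and $N$ satisfy (1). Suppose a mask $U\in\mathcal V$ vanishes on the altered cells, and that for all $j$,*
$$\overline U_j\ge1-p'\qquad\text{and}\qquad\overline{M\circ U}_j\ge p'+\beta .$$
*For any $\mu\in\mathbb R^d$, put $Z=G-\mu$ and $\nu=N(M\circ U\circ Z)$. Then*
$$\|F(X)-\mu\|\le40\,\nu/\beta^3+\|Z\|_s/\sqrt n .$$

*Proof.* Let $\delta$ be the distance from $\mu$ to the current box, and let $w=\|h-l\|$. Let $\delta'$ and $w'$ be the same quantities after one round. Write $Z'=M\circ U\circ Z$. Note that $X=G$ wherever $M\circ U\ne0$.

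**(The optimum is small.)** Let $y$ be the point of the box nearest to $\mu$, and write $y_j=(1-t_j)l_j+t_jh_j$. Set
$$V^-_{ij}=(1-t_j)U_{ij},\qquad V^+_{ij}=t_jU_{ij},\qquad S_{ij}=M_{ij}U_{ij}(\mu_j-y_j).$$
This choice is feasible, has $R=Z'$, and has $\|S\|_f\le\delta$. The solution found by the server therefore satisfies
$$\frac2\beta N(R)+\|S\|_f\le\frac{2\nu}\beta+\delta. \tag{4}$$

**(The new box stays close to $\mu$.)** Now consider the server's solution. Put $V=V^-+V^+$ and $\omega^\pm=\overline{M\circ U\circ V^\pm}$. Since $0\le V^+_{ij}\le t_j$,
$$t_j\ \ge\ \omega^+_j\ \ge\ \overline{V^+}_j-t_j\big(1-\overline{M\circ U}_j\big)\ \ge\ \beta t_j .$$
Likewise, $1-t_j\ge\omega^-_j\ge\beta(1-t_j)$. Hence $\omega_j=\omega^-_j+\omega^+_j$ lies in $[\beta,1]$.

Multiply the definition of $R$ in (2) entrywise by $U$, which removes every altered cell, and average over the rows:
$$\overline{U\circ R}_j+\overline{U\circ S}_j=\overline{V\circ Z'}_j+\omega^-_j(\mu_j-l_j)+\omega^+_j(\mu_j-h_j).$$
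With $e=\overline{U\circ R}-\overline{V\circ Z'}$, this becomes
$$\mu_j-\frac{e_j}{\omega_j}=\frac{\omega^-_jl_j+\omega^+_jh_j}{\omega_j}+\frac{\overline{U\circ S}_j}{\omega_j}.$$
The first term on the right lies between $l_j+\beta t_j(h_j-l_j)$ and $h_j-\beta(1-t_j)(h_j-l_j)$. The second has absolute value at most $s_j/\beta$. So the left side lies in the interval (3), and $\delta'\le\|e\|/\beta$.

Both $U$ and $V$ belong to $\mathcal V$, so (1) gives $\|e\|\le N(R)+\nu$. Together with (4),
$$\delta'\le\frac\delta2+\frac{2\nu}\beta. \tag{5}$$

**(The box shrinks.)** The interval (3) has length $(1-\beta)(h_j-l_j)+2s_j/\beta$, and $\|s\|\le\|S\|_f$. By (4),
$$w'\le(1-\beta)w+\frac{2\delta}\beta+\frac{4\nu}{\beta^2}. \tag{6}$$

**(Convergence.)** Let $\Phi=w+8\delta/\beta$. Since $\beta\le1/2$, (5) and (6) give
$$\Phi'\le(1-\beta)w+\frac{6\delta}\beta+\frac{20\nu}{\beta^2}\le\Big(1-\frac\beta2\Big)\Phi+\frac{20\nu}{\beta^2}.$$

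Each column has at least $(p'+\beta)n$ correct received cells and at most $p'n$ altered ones. Its median thus lies between two correct entries. So initially $w=0$ and $\delta\le\|Z\|_{\rm Frob}\le n\|Z\|_s$. After the prescribed number of rounds,
$$\Phi\le40\nu/\beta^3+n^{-3/2}\cdot n\|Z\|_s .$$
The output is within $w+\delta\le\Phi$ of $\mu$. □

A feasible solution within $\zeta$ of the optimum satisfies (4) with $\nu$ replaced by $\nu+\beta\zeta/2$. This gives the accuracy claim of §3.3.

**Proof of Theorem 2(i).** Let $M$ and $U$ be the masks that Lemma 2 gives for $L$ and $E$. Then $U\in\mathcal V$, $\overline U_j\ge1-p'$, and
$$\overline{M\circ U}_j\ge1-p_0-p-2\eta=p'+\beta .$$
So Lemma 4 applies. By (1) and Lemma 2, every matrix $Y$ satisfies
$$N(U\circ Y)\le N(Y)+2\Lambda\|U\circ Y\|_s\le\|\overline Y\|+2\Lambda\big(3+\Lambda/\sqrt\eta\big)\|Y\|_s. \tag{7}$$

Take $\mu=\overline G$, $\sigma=\sigma(G)$ and $Y=M\circ Z$. Since $\overline Z=0$, Lemma 1 gives $\|\overline Y\|=\|\overline{(1-M)\circ Z}\|\le2\Lambda_0\sigma$. Since $\eta\le1/6$, we also have
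$$\|Y\|_s\le(2+\Lambda_0/\sqrt\eta)\,\sigma\le\frac{1+\Lambda_0}{\sqrt\eta}\,\sigma,\qquad 3+\frac{\Lambda}{\sqrt\eta}\le\frac{2+\Lambda}{\sqrt\eta}.$$
Therefore
$$\nu\le\frac2\eta\Big(\Lambda_0+(1+\Lambda_0)(2\Lambda+\Lambda^2)\Big)\sigma=\frac{6K\sigma}\beta .$$
As $K\ge n^{-1/2}$, Lemma 4 bounds the error by $241\beta^{-4}K\sigma$. □

**Proof of Corollary 1.** Here $p_0=0$ and $M=1$. Let $b(j)$ be the packet of coordinate $j$, let $Y^{(b)}$ be the columns of $Y$ in packet $b$, and let $\theta=f/n+\min(\eta,k)\le1$. Let $\mathcal V$ consist of the matrices $V_{ij}=1-r_i-v_{i,b(j)}$, where $r$ and $v$ have entries in $[0,1]$, $\sum r_i\le\theta n$ and $\sum v_{ib}\le kn$. Put
$$N(Y)=\|\overline Y\|+\sqrt\theta\,\|Y\|_s+\sqrt k\,\max_b\|Y^{(b)}\|_s .$$
The contribution of $r$ to $\overline{V\circ Y}$ has norm at most $\sqrt\theta\|Y\|_s$. That of $v$ has squared norm at most $\sum_b(\frac1n\sum_iv_{ib}^2)\|Y^{(b)}\|_s^2$. So (1) holds.

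At most $n\min(\eta,k)$ honest workers have more than $1+k/\eta$ altered packets. Let $U$ indicate the intact packets of the remaining honest workers. Then $U\in\mathcal V$ and $\overline U_j\ge1-p'\ge p'+\beta$.

Take $\mu=\overline G$. We have $\|\overline{U\circ Z}\|\le N(Z)\le(\sqrt\theta+\sqrt k)\sigma$. Lemma 1 gives $\|U\circ Z\|_s\le(2+\sqrt{k/\eta})\sigma$. Within one packet, $U$ only deletes rows, so $\|(U\circ Z)^{(b)}\|_s\le\sigma$. Hence
$$\nu\le\big(3\sqrt\theta+2\sqrt k+\sqrt{k/\eta}\big)\sigma .$$
If any fault is allowed, then $f/n+k\ge1/n$, and Lemma 4 gives the claim. □

**Proof of Corollary 2.** Take $\mu=\nabla Q(x_k)$, and give each Byzantine worker the row of $G$ it would have computed honestly. Let $M^0$ indicate the cells that the network does not lose, and let $U$ be the mask of Lemma 2 for the adversary's pattern. Since $U$ vanishes on that pattern, $M\circ U=M^0\circ U$. Lemma 4 therefore applies, and (7) bounds $\nu$ with $Y=M^0\circ Z$.

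Condition on the past and on $M^0$. For unit vectors $x$ and $u$, the variable $x^\top Yu$ is sub-Gaussian with parameter $\tau$. This gives $\mathbb E\|\overline Y\|^2\le\tau^2d/n$. A union bound over $1/4$-nets of the two spheres gives $\mathbb E\|Y\|_s^2=O(\tau^2(n+d)/n)$, and the same bound holds for $Z$. Since $d\ge n$,
$$\mathbb E\|F(X)-\nabla Q(x_k)\|^2=O_\beta\big((1+\Lambda)^4\big)\tau^2d/n .$$
By smoothness,
$$Q(x_{k+1})\le Q(x_k)-\tfrac1{2\ell}\|\nabla Q(x_k)\|^2+\tfrac1{2\ell}\|F(X)-\nabla Q(x_k)\|^2 .$$
Take expectations and sum over $k$. □

## D Optimality and Necessity of Covers

**Lemma 5.** *Suppose a GAR has leeway $\kappa$ when $L$ is lost and the altered cells lie in $E_1$, and also when $L$ is lost and they lie in $E_2$. Then $\kappa(L\cup E_1\cup E_2)\le2\kappa$.*

*Proof.* Let $D$ be supported in the union, with $\sigma(D)\le1$. Let $X$ equal $D$ on $E_1\setminus L$ and zero on the other received cells. This $X$ arises from $G=0$ by altering cells of $E_1$, and from $G=D$ by altering cells of $E_2$. Some output is thus within $\kappa$ of both $0$ and $\overline D$. □

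**Proof of Theorem 2(ii).** We first build a gadget for parameters $(p,\Lambda)$ with $\Lambda>0$. Choose a prime power $q$ with $1/q\le\min(p,\Lambda^2)$, and let $m=\lfloor q\Lambda^2\rfloor$. Then $\Lambda^2/2\le m/q\le\Lambda^2$.

For a large enough $r$, choose distinct vectors $c_1,\dots,c_m\in\mathbb F_q^r$ with first coordinate $1$. Index the workers by $\mathbb F_q^r$ and let
$$P=\{(i,j):\langle i,c_j\rangle=0\}.$$
For a uniformly random worker, the $m$ events $(i,j)\in P$ are pairwise independent, each with probability $1/q$. By the block example, the indicator $1_P$ is a $(p,\Lambda)$-cover. The matrix $A=1-q\,1_P$ equals one outside $P$. Its columns are orthogonal, with mean zero and mean square $q-1$.

Now take a nonempty list of gadgets, with at most one for $(p_0,\Lambda_0)$ and at most two for $(p,\Lambda)$. Let $Y$ be the Kronecker product of their matrices $A$. Each gadget pattern lifts to the product by ignoring the other indices, and the lift has a cover with the same parameters. Call the lifts $L$, $E_1$ and $E_2$, an absent one being empty.

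The matrix $D=1-Y$ is supported in $L\cup E_1\cup E_2$. It has $\|\overline D\|^2=\prod m$ and $\sigma(D)^2=\prod(q-1)$. By Lemma 5, every GAR has leeway at least
$$\tfrac12\prod\sqrt{m/q}.$$
Choosing the best list gives leeway at least
$$2^{-5/2}\max\{\Lambda_0,\ \Lambda,\ \Lambda^2,\ \Lambda_0\Lambda,\ \Lambda_0\Lambda^2\}.$$
Since $K=\Lambda_0+2\Lambda+\Lambda^2+2\Lambda_0\Lambda+\Lambda_0\Lambda^2$ is at most seven times this maximum, the leeway is at least $K/40$. □

**Proof of Theorem 3.** Clearly (c) implies (a). If (b) holds, put $\alpha=(1/2-p)/2$. A pattern of $\mathcal F$ together with $\alpha n$ Byzantine workers has a $(p+\alpha,\Lambda+1)$-cover, so Theorem 2(i) gives (c).

Now assume (a), with constants $\alpha<1$ and $\kappa$, and fix $E\in\mathcal F$. Put $k=2\kappa+2$ and $c=1/(32k^4)$. We build a cover of $E$ in three steps.

**(A weak mask that avoids prescribed workers.)** We claim that for every set $A$ of at most $(1+\alpha)n/2$ workers, there is a mask $T^A$ that vanishes on $E$ and on the rows in $A$, with
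$$\gamma(T^A)\le1\qquad\text{and}\qquad\overline{T^A}_j\ge c\ \text{ for all }j. \tag{8}$$

Choose a permutation $\pi$ of the workers such that $B=A\cap\pi A$ has $\max(0,2|A|-n)\le\alpha n$ elements. Apply Lemma 5 with $E_1=E$ and $E_2=\pi E\cup(B\times[d])$, and then Lemma 3. Subtracting the resulting matrix from $1$ gives a matrix $V$ that vanishes on $E_1\cup E_2$, has all column means equal to one, and has $\lambda(V)\le k$.

In an optimal factorization of $V$, set to zero the rows with $\|a_i\|>2k^2$. Each column mean changes by at most $\frac1n\sum_i\|a_i\|^2/(2k^2)\le1/2$. Let $P$ be the entrywise square of the result. Then $P\ge0$ and $\gamma(P)\le4k^4$, and $\overline P_j\ge1/4$ by Jensen's inequality. Define
$$T^A_{ij}=\frac{P_{ij}+P_{\pi(i),j}}{8k^4}\ \text{ for }i\notin A,\qquad T^A_{ij}=0\ \text{ for }i\in A .$$
This matrix vanishes on $E$, because $P$ vanishes on both $E$ and $\pi E$. It has $\gamma(T^A)\le1$, so its entries lie in $[0,1]$. Every nonzero row of $P$ lies outside $A$ or outside $\pi A$, so it is counted at least once in $T^A$. This proves (8).

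**(Combining weak masks.)** We maintain a matrix $H\ge0$ that vanishes on $E$, starting from $H=0$. Call a column *finished* if more than $(1+\alpha)n/2$ of its entries are at least one.

In each round, we divide the unfinished columns into groups, so that any two columns $j,j'$ of a group satisfy
$$\tfrac1n\|H_j-H_{j'}\|^2\le c/2 .$$
The number of groups can be bounded in terms of $g=\gamma(H)$ and $c$ alone. To see this, let $16\epsilon^2=c/2$. The vectors $H_j/\sqrt n$ lie in the image of the unit ball under a matrix of Frobenius norm at most $g$. That matrix has at most $g^2/\epsilon^2$ singular values above $\epsilon$. So the vectors lie within $\epsilon$ of a ball of radius $g$ in a subspace of dimension at most $g^2/\epsilon^2$. This ball is covered by $(1+2g/\epsilon)^{g^2/\epsilon^2}$ balls of radius $\epsilon$, which yields groups of diameter at most $4\epsilon$.

In each group, pick a column $j_0$ and let $A=\{i:H_{ij_0}\ge1\}$. Since $j_0$ is unfinished, (8) applies. Add $T^A$ to $H$ on the columns of that group only. Over the whole round, $\gamma(H)$ grows by at most the number of groups.

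To bound the number of rounds, let $\phi_j=\frac1n\sum_i\min(H_{ij},3)$. Consider a column $j$ in the group of $j_0$. A row outside $A$ with $H_{ij}>2$ has $H_{ij}-H_{ij_0}>1$, so there are at most $cn/2$ such rows. In every other row, the added entry counts fully toward $\phi_j$. By (8), $\phi_j$ grows by at least $c/2$.

Since $\phi_j\le3$, all columns are finished within $6/c$ rounds. At that point $\gamma(H)\le\Gamma$, for some $\Gamma\ge1$ that depends only on $\kappa$.

**(From the mask to a cover.)** Let $r=\lceil\Gamma\ln(4/\alpha)\rceil$ and
$$W_{ij}=(1-H_{ij}/\Gamma)^r .$$
Then $W$ has entries in $[0,1]$ and equals one on $E$. In each column, more than $(1+\alpha)n/2$ entries are at most $\alpha/4$, so
$$\overline W_j\le\frac{1-\alpha}2+\frac\alpha4=\frac12-\frac\alpha4 .$$
Finally, $\lambda(W)\le\gamma(1-H/\Gamma)^r\le2^r$. Thus $W$ is a $(\frac12-\frac\alpha4,\,2^r)$-cover of $E$. Its parameters do not depend on $E$, $n$ or $d$, which proves (b). □
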